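# The Price of Uniform Marginals in Pólya Tree Copula Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet-based Pólya tree (D-P tree) of Ning and Shephard is a conjugate prior for copula estimation, but its draws do not have uniform marginals. We determine the cost of imposing them by Bayes' rule. Let the level-$m$ hyper-parameters satisfy $a_m\ge1$ and $\sum 1/a_m<\infty$, and let the true $d$-variate copula density be positive, of finite entropy and different from independence. As $M\to\infty$, the $M$-level tree conditioned on uniform marginals is consistent in total variation if and only if the sample size satisfies $N/2^M\to\infty$. If $N/2^M\to0$, its posterior concentrates on the independence copula. At the boundary, continuous densities uniformly close to independence are shrunk, to first order, by the factor $N/(N+d2^M)$. Real marginal data have a similar effect: the unmodified infinite tree with $a_m=m^2$, given $L\to\infty$ further observations of each coordinate alone, is consistent if and only if $L=o(N^d\log^2N)$. In contrast, imposing the constraints stage by stage gives a prior on exact copulas that is consistent whenever $M,N\to\infty$.

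KEY WORDS: copula, Pólya tree, posterior inconsistency, known marginals, Rényi divergence

## 1. Introduction

A copula is what remains of a continuous multivariate distribution once each coordinate has been made uniform (Sklar, 1959). Anyone who estimates a copula therefore knows its marginals exactly, and a Bayesian analysis ought to be able to use that knowledge.

Ning and Shephard (2017) estimate copulas with the Dirichlet-based Pólya tree (D-P tree). For its $M$-level version they obtain point-wise convergence from $M^{3+\eta}$ observations, and total variation consistency at smooth bivariate copulas from $2^{10M}M^{2+\eta}$ observations. The draws are not copulas. They suggest correcting posterior draws afterwards, and list the marginals among the remaining problems. In this article we ask how much of the consistency theory survives when the marginals enter through Bayes' rule.

Conditioning the tree on uniform marginals keeps its updating rule and yields exact copulas. We show that the required sample size then becomes exponential in the depth, with threshold $2^M$ in every dimension. Well below the threshold, the posterior becomes certain of independence. The same collapse occurs for the unmodified prior if it receives too many observations of single coordinates. The reason is that the fine-scale fluctuation of a marginal is a weighted average of independent splits, and its variance is smallest when the weights are equal. The tree therefore reads a flat marginal as evidence of independence, once for every dyadic interval on which flatness is observed. Removing this evidence gives a prior on exact copulas with no threshold.

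Earlier priors on exact copulas include those of Guillotte and Perron (2012), Kuschinski and Jara (2021) and Dreassi, Pratelli and Rigo (2025). The two closest methods are general devices for adding marginal information to a nonparametric prior. Kessler, Hoff and Dunson (2015) keep the conditional prior given finitely many functionals and replace the prior on those functionals. Our conditioned tree is the point-mass limit of their construction. Schifeling and Reiter (2016) append records in which only some coordinates are observed. Our results give sharp limits to both devices for the D-P tree. In frequentist estimation, by comparison, known marginals improve efficiency (Bickel, Ritov and Wellner, 1991).

Inconsistent posteriors are known from Diaconis and Freedman (1986), and from Pruitt's example for censored bivariate data (see Ghosh et al., 2006). Linero (2026) finds consistency, partial shrinkage or collapse according to the hyper-prior on a Dirichlet process concentration. We find three similar regimes with fixed hyper-parameters. That constraints bring Jacobian factors into a prior is familiar (for instance, Bornn, Shephard and Solgi, 2019), and our task is to control a growing number of such factors. Lyu and Mukherjee (2024) study matrices with independent entries conditioned on their margins. The effect found here comes from the dependence between the cells of a tree.

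We work throughout in a fixed dimension $d\ge2$, with hyper-parameters that give absolutely continuous draws and a true copula of finite entropy.

Section 2 sets up the tree, and Section 3 identifies the penalty created by conditioning. Section 4 states the main results. Section 5 discusses their scope and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Pólya tree priors on copulas

### 2.1 The D-P Tree

At level $m=1,2,\dots$, each dyadic cube of side $2^{1-m}$ in $[0,1]^d$ divides its mass among its $2^d$ children by an independent $\mathrm{Dirichlet}(a_m,\dots,a_m)$ vector. Write $p_m$ for the resulting density and $\Pi_M$ for the law of $p=p_M$, where $M\le\infty$. We assume throughout that
$$a_m\ge1,\qquad \sum_m 1/a_m<\infty. \tag{1}$$
Summability is the usual condition for absolute continuity (Kraft, 1964). Condition (1) covers the canonical choice $a_m=m^2$, and geometrically growing choices of the kind studied by Castillo (2017).

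For any density $q$, let $q_m$ be its average over level-$m$ cubes and $q^{(r)}$ its $r$-th marginal. A *checkerboard* is a strictly positive copula density with $q=q_m$ for some $m$. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, and put
$$\rho_r(q,u)=\frac{\int q(x)^2\,dx_{-r}}{q^{(r)}(u)^2}\bigg|_{x_r=u}\ \ge 1 .$$
Thus $\log\rho_r$ is the order-two Rényi divergence of the conditional law given $x_r=u$ from the uniform law.

### 2.2 The Marginals of the Tree

As Ning and Shephard observe, the Dirichlet split is a succession of binary splits. At *step* $(m,r)$, $r=1,\dots,d$, every current cell is halved in coordinate $r$. The density on its two halves is multiplied by $1\pm X$. The variables $X$ are independent, with density proportional to $(1-x^2)^{b-1}$ on $(-1,1)$, where $b=2^{d-r}a_m$.

Let $p_{m,r}$ be the density just before this step. Its cells form $2^{m-1}$ *slabs*, one for each dyadic interval of $x_r$. A slab contains $K=2^{(m-1)(d-1)+r-1}$ cells, which hold shares $\pi_1,\dots,\pi_K$ of its mass. The step changes only the $r$-th marginal, multiplying it on the two halves of the interval by $1\pm T$, where
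$$T=\sum_j\pi_jX_j,\qquad \operatorname{var}T=\frac{\rho}{(2b+1)K},\qquad \rho=K\sum_j\pi_j^2=\rho_r(p_{m,r},u). \tag{2}$$
Here $u$ is any point of the interval. The draw is a copula exactly when every $T$ vanishes.

## 3. Our approach: conditioning on the marginals

### 3.1 Two Priors on Exact Copulas

For finite $M$, the $2^{dM}$ cell probabilities have a continuous positive density on the open simplex under $\Pi_M$.

**Definition 1.** The *conditioned tree* $\Pi_M^{\rm cop}$ is obtained by restricting this density to the affine subspace on which all marginals are uniform, and normalizing.

**Definition 2.** The *stagewise tree* $Q_M$, $M\le\infty$, runs the steps in order. Independently in each slab, it draws $(X_1,\dots,X_K)$ from its prior density restricted to the hyperplane $T=0$ and normalized.

The tree of Dortet-Bernadet (2005), as described by Ning and Shephard, balances the marginals within each cell. Definition 2 imposes only one constraint per slab.

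### 3.2 Conjugacy and the Conditioning Penalty

Restriction commutes with multiplication by the likelihood. The posterior under $\Pi_M^{\rm cop}$ is therefore found by adding the cell counts to the hyper-parameters and restricting again. The next result shows how the two definitions differ.

**Proposition 1 (Conditioning penalty).** *The conditioned tree is well defined, and*
$$\frac{d\Pi_M^{\rm cop}}{dQ_M}\propto e^{-H_M+e_M},\qquad H_M=\sum_{m=1}^M\sum_{r=1}^d2^{m-1}\int_0^1\tfrac12\log\rho_r(p_{m,r},u)\,du,$$
*where $\sup_p|e_M(p)|=o(2^M)$.*

Proof: The $d(2^M-1)$ variables $T$ are smooth coordinates for the marginals. Up to a constant, the restriction in Definition 1 is thus the limit as $\tau\downarrow0$ of $(2\tau)^{-d(2^M-1)}\Pi_M(\,\cdot\,,\max|T|\le\tau)$, against continuous functions compactly supported in the open simplex. Computed step by step, this limit is $Q_M$ multiplied by the product of the conditional densities of the $T$'s at zero. By (2), each factor is a constant times $f(0)\rho^{-1/2}$, where $f$ is the density of $T/\mathrm{sd}(T)$. Lemma 1(a) in the Appendix shows that $\log\{\sqrt{2\pi}f(0)\}$ is bounded and tends to zero uniformly as $m\to\infty$. $\square$

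## 4. Properties of the posteriors

Let $Y_1,\dots,Y_N$ be i.i.d. from a fixed copula density $c$ with $\int c\log c<\infty$. A posterior *concentrates at* $q$ if, for every $\epsilon>0$, its mass on $\{\|p-q\|_1>\epsilon\}$ tends to zero in probability. It is *consistent* if it concentrates at $c$.

### 4.1 The Consistency Threshold

**Proposition 2 (Sharp threshold).** *Use the prior $\Pi_M^{\rm cop}$, let $M\to\infty$, and put $n=2^M$.*

1. *If $N/n\to\infty$, the posterior is consistent.*
2. *Suppose $N/n$ is bounded, $c>0$ almost everywhere and $c\not\equiv1$. Then there are $\delta,\kappa>0$ such that, with probability tending to one, the posterior mass of $\{\|p-c\|_1\le\delta\}$ is at most $e^{-\kappa n}$.*
3. *If $N/n\to0$, the posterior concentrates at the independence copula.*

For positive $c\not\equiv1$, consistency is therefore equivalent to $N/2^M\to\infty$. This includes the nondegenerate Gaussian, Student's t and Gumbel copulas other than independence. By part 3, point-wise convergence also fails for these targets when $N$ is polynomial in $M$.

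### 4.2 The Limit at the Threshold

**Proposition 3 (Exact shrinkage).** *Use the prior $\Pi_M^{\rm cop}$, with $M\to\infty$ and $N/2^M\to\lambda\in(0,\infty)$. Let $c$ be continuous and positive on $[0,1]^d$. Suppose $c_*$ is a continuous copula density with $0<c_*\le2$ for which*
$$\lambda\,\frac{c(x)}{c_*(x)}-c_*(x)\sum_{r=1}^d\frac1{\rho_r(c_*,x_r)} \tag{3}$$
*is a sum of functions of one coordinate each. Then the posterior concentrates at $c_*$.*

*Such a $c_*$ exists whenever $\|c-1\|_\infty$ is small enough, depending on $\lambda$ and $d$. In that case, uniformly on the cube,*
$$c_*-1=\frac{\lambda}{\lambda+d}\,(c-1)+O(\|c-1\|_\infty^2).$$

To first order, each of the roughly $d2^M$ constraints acts as one observation from the independence copula.

### 4.3 Marginals Learned from Data

Conditioning on a null event might be suspected of causing the collapse. So we return to the unmodified prior $\Pi_M$, $M\le\infty$. Besides the $Y_i$, suppose that for each $r$ we have $L$ independent observations $W_{r1},\dots,W_{rL}$ of the $r$-th coordinate alone. They are uniformly distributed, and they multiply the likelihood by $\prod_{r,i}p^{(r)}(W_{ri})$.

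**Proposition 4 (Marginal samples).** *Assume in addition that the ratios $a_{m+1}/a_m$ are bounded and at least one. Put*
$$m_*=\max\{m\le M:2^{dm}a_m\le L\},\qquad n=2^{m_*}.$$
*If $n\to\infty$, all three conclusions of Proposition 2 hold, with this $n$, for the posterior of $\Pi_M$ given both samples.*

For the canonical infinite tree, $n\asymp(L/\log^2L)^{1/d}$. As $N,L\to\infty$, the posterior is therefore consistent at a positive $c\not\equiv1$ if and only if $L=o(N^d\log^2N)$. For $a_m=4^{\beta m}$, $\beta>0$, the condition is $L=o(N^{d+2\beta})$.

### 4.4 Consistency of the Stagewise Tree

**Proposition 5 (No threshold).** *For every $M\le\infty$, a draw from $Q_M$ is almost surely a copula density. The posterior under $Q_M$ is consistent whenever $N\to\infty$ and $M\to\infty$, including $M=\infty$.*

Marginal samples leave this posterior unchanged. The consistency proof also applies to $\Pi_M$ without marginal samples. The exponential sample size is thus caused by the factor in Proposition 1.

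## 5. Discussion

### 5.1 Choice of Depth

Under conditioning, extra levels are not harmless. A level contributes the same leading penalty however large its hyper-parameter is, and the deepest level carries about half of the constraints. At $d=2$, $M=10$ and $N=1{,}000$, one of Ning and Shephard's simulation settings, the factor $N/(N+d2^M)$ is about $0.33$. This figure evaluates an asymptotic formula and is not a finite-sample guarantee.

### 5.2 Scope

Our lower bounds concern posteriors that use marginal information. They do not contradict Ning and Shephard's results, and they do not apply to corrections made after sampling. We have not identified the limit at the threshold outside the conditions of Proposition 3, nor obtained contraction rates. The stagewise prior is generated level by level, but we have no closed form for its posterior.

## 6. Conclusion

Conditioning the D-P tree on uniform marginals adds a Rényi penalty on dependence with weight $2^M$. For positive, non-independent copula densities of finite entropy, consistency holds exactly when the sample size dominates that weight. Large marginal samples create a similar penalty, and stagewise conditioning avoids it. Efficient posterior computation for the stagewise tree is a natural next question.

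# Appendix

We bound the numerator and denominator of the posterior separately, following Schwartz (1965) and Barron, Schervish and Wasserman (1999). Constants $C$ do not depend on $N,M,L$.

## A. Lemmas

### A.1 One Slab

Fix a slab with $b\ge1$ and arbitrary weights. Let $f$ be the density of $T/\mathrm{sd}(T)$. If the slab receives $\nu$ marginal observations, split as $\nu_+$ and $\nu_-$ between its halves, put
$$Z=\frac{\nu_+-\nu_-}{\sqrt\nu},\quad v=\nu\operatorname{var}T,\quad \Lambda=(1+T)^{\nu_+}(1-T)^{\nu_-}=(1-T^2)^{\nu/2}e^{\sqrt\nu Z\operatorname{artanh}T}.$$
Set $Z=1$ if $\nu=0$. Let $g(Z)=E\Lambda$, averaging over $T$ with the counts fixed. Let $h=Ee^{-\theta(Z^2-1)}$, averaging over $T$ and over $\nu_+\mid T\sim\mathrm{Bin}(\nu,(1+T)/2)$.

The family $\cosh(\sqrt\nu|Z|\operatorname{artanh}|T|)$ has monotone likelihood ratio, so $|Z|$ is stochastically increasing in $|T|$. By symmetry, $g(Z)=E\{(1-T^2)^{\nu/2}\cosh(\sqrt\nu Z\operatorname{artanh}T)\}$, which increases with $|Z|$. Hence
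$$E(e^{-\theta Z^2}\mid T)\ \text{ and }\ E\{1/g(Z)\mid T\}\ \text{ are nonincreasing functions of }|T|. \tag{4}$$

**Lemma 1.** *The following hold uniformly in the weights. In (b) and (c), $\nu\ge2$, and they also hold uniformly in $v\ge v_0$ and $\theta\in[\theta_0,1/2]$, for fixed $v_0,\theta_0>0$.*

*(a) $12^{-1/2}\le f(0)=\max f\le2^{-1/2}$, and $f$ converges uniformly to the standard normal density $\phi$ as $b\to\infty$.*

*(b) $\log h\le\theta-\frac12\log\{1+2\theta(1+v)\}+\xi$, where $\xi$ is bounded and tends to zero as $b,\nu\to\infty$.*

*(c) $\log g\ge-\frac12\log(1+v)-2$. For bounded $Z$, as $b,\nu\to\infty$,*
$$\log g\ge-\tfrac12\log(1+v)+\frac{vZ^2}{2(1+v)}-o(1).$$

Proof: (a) The density $f$ is even and log-concave with variance one, and every such density satisfies the stated bounds (Hensley, 1980). As $b\to\infty$, $X/\mathrm{sd}(X)$ can be coupled with a standard normal at vanishing mean square error. Summing independent couplings gives the same error for $T/\mathrm{sd}(T)$. Weak convergence and monotonicity give $f(x)\to\phi(x)$ for $x\neq0$. The inequalities $f(x)\le f(0)\le f(x)^2/f(2x)$ give convergence at zero. Monotonicity makes the convergence uniform.

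(b) Put $\omega(x)=E(e^{-\theta Z^2}\mid\sqrt\nu T=x)$. Hoeffding's inequality gives $\omega(x)\le3e^{-\theta x^2/4}$. By the central limit theorem, $\omega(x)\to(1+2\theta)^{-1/2}e^{-\theta x^2/(1+2\theta)}$ locally uniformly. Hence
$$\sqrt v\,e^{-\theta}h=\int\omega(x)f(x/\sqrt v)\,dx$$
is bounded, and by (a) it equals $\sqrt{v/\{1+2\theta(1+v)\}}+o(1)$. This square root is bounded away from zero.

(c) Chebyshev's inequality and unimodality give
$$g\ge\tfrac12P(|T|\le\nu^{-1/2})\ge\tfrac3{16}(1+v)^{-1/2}.$$
For the second claim, write $\sqrt v\,g=\int\Lambda|_{T=x/\sqrt\nu}\,f(x/\sqrt v)\,dx$. On compact sets the integrand approaches $e^{Zx-x^2/2}\phi(x/\sqrt v)$ uniformly. That function has uniformly small tails and integral $\sqrt{v/(1+v)}\,e^{vZ^2/(2+2v)}$. $\square$

### A.2 Balanced Trees

Call a law for the splits *balanced* if the following holds at each step, given the past. The slabs are independent, and in each slab $(X_j)$ has its prior law, either reweighted by a nonincreasing function $\omega$ of $|T|$ or conditioned on $T=0$. The past may include auxiliary variables, and $\omega$ may depend on it. Both $\Pi_M$ and $Q_M$ are balanced.

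Put $\chi(z)=z^4+z^{-4}-2$. This function is convex and satisfies $\chi(z)\ge|z^{\pm1}-1|^4$.

**Lemma 2.** *Uniformly in $M$ and over laws that are balanced after level $k$:*

*(a) $E\chi\{p'(x)/p_k(x)\}\to0$ as $k\to\infty$, uniformly in $x$ and over all later densities $p'$ of the construction, including $p$.*

*(b) For every density $q$ and $\epsilon>0$, and all large $k$,*
$$P\big(\|p-q\|_1>3\|p_k-q\|_1+\epsilon\big)\le\exp(-2^{dk}).$$

Proof: We first show that, within a slab and for $0\le\gamma_j\le b/2-1$,
$$E\Big\{\prod_j(1-X_j^2)^{-\gamma_j}\,\Big|\,\text{past}\Big\}\le\prod_jE_0(1-X^2)^{-\gamma_j}\le\exp\Big(\sum_j\gamma_j/b\Big), \tag{5}$$
where $E_0$ refers to the prior. The ratio of the first expression to the second is $E'\omega/E_0\omega$, where under $E'$ the $X_j$ are independent with parameters $b-\gamma_j$.

We use the peakedness argument of Birnbaum (1948). If $T'$ is symmetric and unimodal, then $E\omega(|\pi_jx+T'|)$ is nonincreasing in $|x|$. Lowering a parameter makes $|X_j|$ stochastically larger. Changing the parameters one at a time therefore shows that the ratio is at most one. Conditioning on $T=0$ is the limit of $\omega=1_{[0,\tau]}$ as $\tau\downarrow0$.

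For integer $\gamma\le b/2$ we have $E_0(1-X^2)^{-\gamma}=\prod_{i=1}^\gamma\{1+1/(2b-2i)\}\le e^{\gamma/b}$. Jensen's inequality covers the other exponents, which proves (5).

(a) Put $\sigma_k=d\sum_{m>k}1/a_m$. Each $X_j$ is conditionally symmetric, and the even parts of $(1+x)^{\pm4}$ are at most $(1-x^2)^{-10}$. So (5) gives $E(p'/p_k)^{\pm4}\le e^{10\sigma_k}\to1$. For $M=\infty$, this bound shows that $p_m$ converges in $L^1$ almost surely, and Fatou's lemma covers the limit.

(b) Let $V$ be the sum, over the steps after level $k$, of the average over cells of $-\frac12\log(1-X^2)$. Its partial sums are $\int\log(p_k/p')$. Since $p'/p_k$ is a density, Pinsker's inequality gives $\|p/p_k-1\|_1\le\sqrt{2V}$. Thus, for any $R>0$,
$$\|p-p_k\|_1=2\int p_k(1-p/p_k)_+\le2\|p_k-q\|_1+2\int(q-R)_++R\sqrt{2V}.$$
Choose $R$, and then $\eta$, so that the last two terms total at most $\epsilon$ when $V\le\eta$. At the step with $2^{dk+i}$ cells, apply (5) with exponents $2^{-i}/\eta$. For large $k$ this gives
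$$E\exp(2^{dk+1}V/\eta)\le\exp(2^{dk}\sigma_k/\eta).$$
Markov's inequality finishes the proof. $\square$

### A.3 Tests

The reweighting in the next lemma follows Kleijn and van der Vaart (2006).

**Lemma 3.** *Let $c=wc_*$, where $c_*$ is a density and $w$ is continuous and positive on $[0,1]^d$. Put $\mu(p)=\int pw$. For each $\epsilon>0$ there are $\kappa>0$ and events $\mathcal T$, depending on $Y$, with $P(\mathcal T)\to1$, such that for large $N$ and every balanced law $Q$,*
$$\int_{\|p-c_*\|_1>\epsilon}e^{-N\{\mu(p)-1\}}\,E_Y\Big\{1_{\mathcal T}\prod_i\frac p{c_*}(Y_i)\Big\}\,dQ\le e^{-\kappa N}.$$

Proof: Fix a small $\eta>0$, and take the largest $k$ with $2^{dk}\le N\eta^2/4$. Let $\hat c$ be the level-$k$ histogram of the sample. Under any sampling density $q$, Hoeffding's inequality and a union bound over sets of cells give
$$P_q(\|\hat c-q_k\|_1>\eta)\le2^{2^{dk}}e^{-N\eta^2/2}. \tag{6}$$
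This is at most $e^{-N\eta^2/4}$. Take $\mathcal T=\{\|\hat c-c_k\|_1\le\eta\}$.

With $q=pw/\mu$, the integrand is at most $(\mu e^{1-\mu})^NP_q(\mathcal T)\le1$. It is exponentially small unless $|\mu-1|\le\eta$ and $\|q_k-c_k\|_1\le2\eta$. In that case, uniform continuity of $w$ gives $\|p_k-c_*\|_1\le C\eta$ for large $N$. If $\eta$ is small enough, Lemma 2(b) bounds the remaining $Q$-mass by $\exp(-2^{dk})$, and $2^{dk}\ge2^{-d-2}N\eta^2$. $\square$

## B. Proofs

### B.1 Common Notation

We prove Propositions 2 and 4 together, writing $L=\infty$ and $m_*=M$ for the former. Put
$$t_m=\frac{L}{2^{dm}a_m},\qquad\varphi(x)=\tfrac12\Big\{\log(1+x)-\frac x{1+x}\Big\},$$
$$\Phi_n(\rho)=\frac1n\sum_{m\le M}2^{m-1}\{\varphi(t_m\rho)-\varphi(t_m)\},\qquad I_n(q)=\sum_r\int\Phi_n\{\rho_r(q,u)\}\,du .$$
For $t=\infty$, the difference $\varphi(t\rho)-\varphi(t)$ means $\frac12\log\rho$. Let $I_n^R$ be defined like $I_n$, with $\min(\rho_r,R)$ in place of $\rho_r$.

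The $\rho$-derivative of $\varphi(t\rho)$ is $\{t\rho/(1+t\rho)\}^2/(2\rho)$. Also $t_{m_*}\ge1$, and $t_{m_*+j}\le4^{1-j}$ for $1\le j\le M-m_*$. Hence
$$\Phi_n(1)=0,\qquad \frac1{16\rho}\le\Phi_n'(\rho)\le\frac32\quad(\rho\ge1). \tag{7}$$

Fix an integer $s\ge1$. Call a slab *active* if its level is at most $m^+=\min(M,m_*+s)$. There are at most $d2^sn$ active slabs. On them $t=t_m$ is bounded below by a positive constant depending on $s$. The other levels satisfy
$$\sum_{m^+<m\le M}2^{m-1}t_m\le2^{1-s}n. \tag{8}$$

For finite $L$, let $\mathcal E$ be the event that, in every coordinate, each dyadic interval of length at least $2^{-m^+}$ holds its expected number of marginal observations up to relative error $a_{m_*}^{-1/4}$. Since $L\ge n^2a_{m_*}$, Chebyshev's inequality gives $P(\mathcal E^c)\le2d4^sa_{m_*}^{-1/2}\to0$. On $\mathcal E$ and for large $n$, (2) shows that every active slab satisfies
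$$\frac v{t\rho}=\frac{2b}{2b+1}\,\frac{\nu}{2^{1-m}L}\in[1/3,2],\qquad \frac v{t\rho}\to1\ \text{ as }m,n\to\infty. \tag{9}$$

Put $\Lambda_Y=\prod_i(p/c)(Y_i)$ and $B=\exp\{d\sum_{m\le M}2^{m-1}\varphi(t_m)\}$. The posterior mass of a set $A$ is $G(A)/G$, where
$$G(A)=B\int_A\Lambda_Y\prod_{\rm slabs}\Lambda\;d\Pi_M\quad(L<\infty),\qquad G(A)=\int_A\Lambda_Ye^{-H_M+e_M}dQ_M\quad(L=\infty),$$
and $G$ is the value on the whole space.

### B.2 The Denominator

**Lemma 4.** *For every checkerboard $q$,*
$$\log G\ge-nI_n(q)-ND(c\|q)-o_P(n+N).$$

Proof: Fix a large $k$ with $q=q_k$. Let $A_0$ be the event that $|p_k/q-1|\le1/k$ and that all marginals of $p_k$ are uniformly within $L^{-1/2}$ of one.

Define a law $Q^W$ as follows. For $L=\infty$ it is $Q_M(\cdot\mid A_0)$. For finite $L$, draw $p_k$ from the prior conditioned on $A_0$. In each later active slab, reweight the prior by $\Lambda/g$, using the observed counts. After level $m^+$, use the prior.

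Consider the joint law of the true data and $p\sim Q^W$, with the counts revealed step by step. Given the past, the new counts are independent fair binomials. Averaging $\Lambda/g$ over them gives the second function in (4). The joint law is therefore balanced after level $k$.

Write $y=\rho_r(q,u)$, which is constant on each slab beyond level $k$. Lemma 2(a) gives numbers $\epsilon_k\to0$, independent of $n$ and $s$, such that for all $x$ and all such slabs,
$$E|\log(p/q)(x)|\le\epsilon_k,\qquad E|\rho-y|\le\epsilon_k . \tag{10}$$
For the second bound, put $z=p_{m,r}/q$ on the slice $x_r=u$. Both $\|p_{m,r}-q\|_{L^2(\rm slice)}^4$ and $|1/p_{m,r}^{(r)}(u)-1|^4$ are at most $C\int\chi(z)\,dx_{-r}$, by Jensen's inequality. Hölder's inequality then gives the bound.

By (10) and the law of large numbers,
$$\log\Lambda_Y=-ND(c\|q)+o_P(n+N)+U_0,\qquad E|U_0|\le N\epsilon_k. \tag{11}$$

*The case $L=\infty$.* The probability $Q_M(A_0)$ does not depend on $M\ge k$, and it is positive by Proposition 1. Moreover
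$$H_M\le nI_n(q)+O(1)+\sum|\rho-y|,$$
where the sum runs over slabs beyond level $k$ and has mean at most $dn\epsilon_k$.

*The case $L<\infty$.* Since $\varphi\ge0$, we have $G\ge\int\Lambda_Ye^{U_1+U_2+U_3}dQ^W$, where
$$U_1=\log\Pi_M(A_0)+\sum_{m\le k}\{\log\Lambda+\varphi(t)\},\quad U_2=\sum_{k<m\le m^+}\{\log g+\varphi(t)\},\quad U_3=\sum_{m>m^+}\log\Lambda .$$
Each sum runs over all slabs at the indicated levels.

For $U_1$, the prior density of $p_k$ is positive and continuous near $q$, and the marginals are $d(2^k-1)$ independent linear coordinates. So $\Pi_M(A_0)$ is at least a constant times $L^{-d(2^k-1)/2}$. The terms $\varphi(t)$ cancel this power of $L$. On $A_0$ each $|T|\le CL^{-1/2}$, so $\log\Lambda\ge-C(1+|Z|)$. Thus $U_1\ge-O_P(1)$.

For $U_2$, put $2\theta=ty/(1+ty)$ and
$$\Delta=\{-\varphi(ty)+\theta(Z^2-1)-\log g\}_+ .$$
On $\mathcal E$, Lemma 1(c) and (9) give $\Delta\le2+\frac12Z^2+\frac12\log(2\rho)$, which is bounded in mean square. They also show that $\Delta$ is small when $Z$ is bounded, $|\rho-y|$ is small, and $k,n$ are large. By (10), for fixed $s$,
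$$\lim_{k\to\infty}\limsup_{n\to\infty}\max_{\rm slabs}E(1_{\mathcal E}\Delta)=0 .$$
The terms $\theta(Z^2-1)$ are martingale differences with bounded variances. Hence $U_2\ge-nI_n(q)-O_P(\sqrt n)-\sum\Delta$.

For $U_3$, the deeper counts are independent of $p$ given the counts revealed through level $m^+$. On $\mathcal E$, the conditional mean of $\nu$ is at most $2^{2-m}L$. Given the past, $T$ is symmetric and unimodal, so its law is a mixture of uniform laws on intervals $[-a,a]$, $a\le1$. For each of these,
$$E\{-\log(1-T^2)\}=\sum_{j\ge1}\frac{a^{2j}}{j(2j+1)}\le\frac{2a^2}3=2ET^2 .$$
So a slab contributes at most $2t_mE\rho$ to $E(-1_{\mathcal E}U_3)$. The exponential of any partial sum of $U_3$ has mean one. By (8), with Fatou's lemma if $M=\infty$, we get $E(1_{\mathcal E}|U_3|)\le2+C2^{-s}n$.

*Conclusion.* In either case, given $\epsilon>0$, choose $s$ and then $k$ large. For large $n$, the logarithm of the $Q^W$-integrand exceeds $-nI_n(q)-ND(c\|q)-\epsilon(n+N)$ with joint probability at least $1-\epsilon$. For data of probability at least $1-2\epsilon$, this event has $Q^W$-mass at least $1/2$. $\square$

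### B.3 The Numerator

Assign a deterministic number $y\in[1,R]$ to each active slab, with $R$ fixed. Put $2\theta=ty/(1+ty)$, which equals one if $t=\infty$, and
$$H=\sum_{\rm active}\Big[\varphi(ty)-\varphi(t)+\tfrac12\log\{1+4\theta^2(\rho/y-1)\}\Big].$$

**Lemma 5.** *There is a balanced law $\tilde Q$ such that, for any sets $A$ and any events $\mathcal T$ depending on $Y$ with $P(\mathcal T)\to1$, with probability tending to one,*
$$G(A)\le\exp\{d2^{1-s}n+o_P(n)\}\int_Ae^{-H}E_Y(1_{\mathcal T}\Lambda_Y)\,d\tilde Q .$$

Proof: If $L=\infty$, then $H=H_M$. Take $\tilde Q=Q_M$ and apply Markov's inequality.

For finite $L$, put $\Xi=\prod_{\rm active}e^{-\theta(Z^2-1)}$. Under the true law, $\log\Xi=O_P(\sqrt n)$. Consider the joint law in which $p\sim\Pi_M$ and the $W_{ri}$ are drawn from the marginals of $p$. Let $\tilde Q$ be this law reweighted by $\Xi/\prod_{\rm active}h$. Each factor has conditional mean one, and $\tilde Q$ is balanced by (4). Fubini's theorem gives
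$$E\{1_{\mathcal E}1_{\mathcal T}\,\Xi\,G(A)\}=B\int_A1_{\mathcal E}\prod_{\rm active}h\;E_Y(1_{\mathcal T}\Lambda_Y)\,d\tilde Q .$$
We have the identity
$$\theta-\tfrac12\log\{1+2\theta(1+t\rho)\}=-\varphi(ty)-\tfrac12\log\{1+4\theta^2(\rho/y-1)\}.$$
The errors in Lemma 1(b) and (9) are bounded and vanish as $m,n\to\infty$, so they sum to $o(n)$. With (8) and $\varphi(x)\le x$, this gives $\log(B\prod h)\le-H+d2^{1-s}n+o(n)$ on $\mathcal E$. Apply Markov's inequality. $\square$

### B.4 Proof of Propositions 2 and 4

*Part 1.* For $q=(1-\eta)c_k+\eta$,
$$D(c\|q)\le\int c\log c-\int c_k\log c_k-\log(1-\eta).$$
By Fatou's lemma this can be made arbitrarily small. Since $I_n(q)=O(1)$ and $n=o(N)$, Lemma 4 gives $\log G\ge-o_P(N)$.

In Lemma 5 take $y=1$, so that $H\ge0$. Lemma 3 with $w=1$ then gives $\log G(\|p-c\|_1>\epsilon)\le-\kappa N+o_P(N)$.

*Part 2.* Let $\lambda=\sup N/n$. Take any Lipschitz function $\Phi$ satisfying (7) almost everywhere, and let $I$ and $I^R$ be the associated functionals. We claim that some checkerboard $q$ satisfies
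$$I(q)+\lambda D(c\|q)<I(c). \tag{12}$$
If $I(c)=\infty$, take $q=1$. Otherwise let $c^\eta=(1-\eta)c+\eta$. Then $\rho_r(c^\eta)-1=(1-\eta)^2\{\rho_r(c)-1\}$, so (7) gives
$$I(c)-I(c^\eta)\ge\frac\eta{16}\sum_r\int\Big\{1-\frac1{\rho_r(c,u)}\Big\}du .$$
The sum is positive because $c\not\equiv1$. As $\eta\downarrow0$, the function $\eta^{-1}c\log(c/c^\eta)$ decreases to $c-1$ wherever $c>0$. It is integrable at $\eta=1$, so $D(c\|c^\eta)=o(\eta)$. Hence $c^\eta$ satisfies (12) for some small $\eta$.

To pass to bounded densities we use a rounding step from optimal transport (Altschuler, Weed and Rigollet, 2017). For $j\ge1$ put $c^-=(1-\eta)\min(c,j)$, $\ell_r=1-(c^-)^{(r)}\in[\eta,1]$ and $\ell=1-\int c^-$. Then
$$q^j=c^-+\ell^{1-d}\prod_r\ell_r(x_r)$$
is a bounded copula density with $\eta^d\le q^j\le c+\eta^{1-d}$, and $q^j\to c^\eta$ almost everywhere. Almost every slice of $c$ is square integrable, because $I(c)<\infty$. Also $\rho_r(q^j)\le\rho_r(c)+C$. By dominated convergence, $q^j$ satisfies (12) for large $j$. By bounded convergence, so do its fine dyadic averages. This proves the claim.

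By monotone convergence, (12) holds with $I^R(c)$ on the right for some $R$. Both sides are then continuous in $\Phi$ under locally uniform convergence, for which the class (7) is compact. So there are $R$, $\gamma>0$ and finitely many checkerboards such that, for every $\Phi_n$, one of them satisfies $I_n(q)+\lambda D(c\|q)\le I_n^R(c)-\gamma$. Lemma 4 gives
$$\log G\ge-nI_n^R(c)+\gamma n-o_P(n). \tag{13}$$

Now put $y_r(u)=\min\{R,\rho_r(c,u)\}$. We have
$$\int\log^+\{y_r(u)/\rho_r(q,u)\}\,du\to0\quad\text{as }\|q-c\|_1\to0, \tag{14}$$
over positive densities $q$. Indeed, along a subsequence almost every slice converges in $L^1$. Fatou's lemma then gives $\liminf\rho_r(q,u)\ge\rho_r(c,u)$, and the integrand is at most $\log R$.

In Lemma 5, let $y$ be the average of $y_r$ over the slab. These averages converge to $y_r$ in $L^1$ as $m\to\infty$. Averaging contracts $L^1$, so $\|p_{m,r}-c\|_1\le\|p-c\|_1+o(1)$ as $m\to\infty$. Finally,
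$$\log\{1+4\theta^2(\rho/y-1)\}\ge-\log^+(y/\rho).$$
Combining these facts with (8) and (14), we obtain, uniformly on $\{\|p-c\|_1\le\delta\}$,
$$H\ge n\{I_n^R(c)-dR2^{1-s}-d2^s\varepsilon(\delta)-o(1)\},$$
where $\varepsilon(\delta)\to0$ as $\delta\to0$. Choose $s$ large and then $\delta$ small. Since $E_Y\Lambda_Y\le1$, Lemma 5 gives
$$\log G(\|p-c\|_1\le\delta)\le-nI_n^R(c)+\gamma n/2+o_P(n).$$
Comparison with (13) proves part 2.

*Part 3.* Lemma 4 with $q=1$ gives $\log G\ge-o_P(n)$. Put $k=m_*-1$ and $\eta=\epsilon/7$. The Cauchy–Schwarz inequality on each slice gives
$$\|p_k-1\|_1\le\|p_k^{(1)}-1\|_1+\int\min\{2,\sqrt{\rho_1(p_k,u)-1}\}\,du. \tag{15}$$
We cover $\{\|p-1\|_1>\epsilon\}$ by three sets, and take $y=1$ in Lemma 5.

On $A_1$, the first term on the right of (15) exceeds $\eta$. This set has no mass if $L=\infty$. Otherwise, the bound (6) applied to the first marginal sample gives
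$$E\{1_{\mathcal E}G(A_1)\}\le B\,2^ne^{-L\eta^2/8}\le e^{-n}$$
for large $n$, because $\log B=O(n\log L)$ and $n^2\le L$.

On $A_2$, the second term exceeds $\eta$. Then at least a fraction $\eta/4$ of the $n/2$ slabs at step $(m_*,1)$ have $\rho-1\ge\eta^2/4$. At that step $4\theta^2\ge1/4$, and all terms of $H$ are nonnegative. So $H\ge\kappa n$, with $\kappa\in(0,1)$ independent of $s$.

On the remainder $A_3$, we have $\|p_k-1\|_1\le2\eta$. Lemma 2(b) gives $\tilde Q(A_3)\le e^{-n^2/4}$.

Choose $s$ with $d2^{1-s}<\kappa/2$. Lemma 5 then gives $\log G(\|p-1\|_1>\epsilon)\le-\kappa n/2+o_P(n)$. $\square$

### B.5 Proof of Proposition 3

We first prove a tangent inequality. If $q\le2$ and $q'$ are square integrable densities on a probability space, then
$$\log\|q'\|_2\ge\log\|q\|_2+\frac{\langle q,q'-q\rangle}{\|q\|_2^2}. \tag{16}$$
Let $\sigma=\|q-1\|_2\le1$. The case $\sigma=0$ is trivial. Otherwise put $x=\langle q-1,q'-1\rangle/\sigma\le1/\sigma$, so that $\|q'\|_2^2\ge1+x^2$. It suffices to show that $\psi(x)=\frac12\log(1+x^2)$ lies above its tangent at $\sigma$ for all $x\le1/\sigma$.

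On $[-1,1]$ this follows from convexity. For $x\le0$ the tangent is nonpositive. On $[1,1/\sigma]$ the function is concave, so only the right endpoint remains. There the inequality reads $-\log\sigma\ge\tanh(-\log\sigma)$, which is true.

Put $J(q)=\frac12\sum_r\int\log\rho_r(q,u)\,du$, $w=c/c_*$ and $\mu(q)=\int qw$. Apply (16) to the slices of $c_*$. The function (3) integrates to zero against any difference of copula densities. Therefore, for every checkerboard $q$,
$$J(q)\ge J(c_*)+\lambda\{\mu(q)-1\}.$$
Splitting the other coordinates can only increase $\rho_r$, so $\rho_r(p_{m,r},u)\ge\rho_r(p_{m-1},u)$. Also $|\mu(p_m)-\mu(p)|\le\|w_m-w\|_\infty\to0$. Hence, uniformly in $p$,
$$H_M\ge\sum_{m\le M}2^{m-1}J(p_{m-1})\ge nJ(c_*)+N\{\mu(p)-1\}-o(n).$$
By the law of large numbers, $\Lambda_Y=e^{-ND(c\|c_*)+o_P(N)}\prod_i(p/c_*)(Y_i)$, where the error does not depend on $p$. Lemma 3 and Markov's inequality give
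$$\log G(\|p-c_*\|_1>\epsilon)\le-nJ(c_*)-ND(c\|c_*)-\kappa N+o_P(n).$$
Lemma 4, applied to fine dyadic averages of $c_*$, gives $\log G\ge-nJ(c_*)-ND(c\|c_*)-o_P(n)$. This proves concentration.

For existence, let $\mathcal B$ be the Banach space of continuous functions with zero marginals, under the supremum norm. The operator $P\zeta=\zeta-\sum_r\zeta^{(r)}+(d-1)\int\zeta$ is a bounded projection onto $\mathcal B$. Its kernel consists of the sums of univariate functions. With $c_*=1+\zeta$ and $c=1+\zeta_0$, the condition on (3) becomes
$$P\Big[\lambda\frac{1+\zeta_0}{1+\zeta}-\sum_r\frac{1+\zeta}{1+\int\zeta^2dx_{-r}}\Big]=0 .$$
The left side is a smooth map near the origin of $\mathcal B\times\mathcal B$. It vanishes there and has linear part $\lambda\zeta_0-(\lambda+d)\zeta$. The implicit function theorem gives a solution with the stated expansion, and $0<c_*\le2$ when $\zeta_0$ is small. $\square$

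### B.6 Proof of Proposition 5

Under $Q_M$ every $p_m$ is a copula density. For $M=\infty$ the limit exists in $L^1$ by the proof of Lemma 2(a), so it is one too.

Fix a checkerboard $q$ and condition $Q_M$ on the event $A_0$ from the proof of Lemma 4. This event has positive probability, not depending on $M\ge k$. By (10) and the law of large numbers, (11) holds with $o_P(N)$ in place of $o_P(n+N)$. The concluding argument of that lemma gives
$$\log\int\Lambda_Y\,dQ_M\ge-ND(c\|q)-o_P(N).$$
As in part 1 above, $D(c\|q)$ can be made arbitrarily small. Lemma 3 with $w=1$ shows that, with probability tending to one, the integral over $\{\|p-c\|_1>\epsilon\}$ is at most $e^{-\kappa N/2}$. $\square$
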